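\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[page]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Pa}{\textit{Pa}}
\newcommand{\MEC}{\textit{MEC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\IMEC}{\I\text{-}\MEC}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Submodularity\\ in Interventional Experiment Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Observational data determine a causal DAG only up to Markov equivalence, and interventions are used to orient the remaining edges. Ghassami, Salehkaleybar, and Kiyavash showed that the average number of edges oriented by a set of singleton interventions is a monotone submodular function of that set, so that greedy experiment design is a $(1-1/e)$-approximation. Their proof, like the later ones, studies how orientations propagate under the Meek rules. We give a direct proof whose only external ingredient is the description of Markov equivalence by skeletons and v-structures. To each edge we attach the smallest vertex set which contains its endpoints and whose members all have the same parents outside the set. Two short lemmas show that an experiment orients a previously undirected edge exactly when it targets a vertex of this set. The objective is therefore a coverage function. The proof holds for arbitrary DAGs and for both hard and soft interventions, and it extends to hard interventions of any size.
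\end{abstract}

\hspace*{3.6mm}\textit{Keywords:} Experiment Design, Causal DAGs, Interventional Markov Equivalence, Submodularity, Coverage Functions.

\section{Introduction}
\label{sec:intro}

A directed acyclic graph (DAG) describes a causal system by joining each variable to its direct effects. Several DAGs may impose the same conditional independencies, in which case these independencies cannot tell them apart. An intervention on a variable reveals the directions of the edges at that variable, and these may force the directions of edges far away. An experimenter who can afford only $k$ interventions, all chosen in advance, would like to place them so that many edges become oriented.

\cite{ghassami2019} measure the quality of a set of targets by its \emph{average gain}: the number of newly oriented edges, averaged over the DAGs compatible with the observations. Their main theorem (Theorem 2 of that paper, first given by \citealp{ghassami2018}) states that the average gain is submodular for every causal structure. Their approximation guarantees for general structures rest on this theorem. The difficulty is to show that two experiments together never orient an edge which neither orients alone.

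The existing proofs follow the process by which edges become oriented. We instead ask why an edge remains unoriented. The reason is always an equivalent DAG in which the edge is reversed, and we show that the changes needed to reverse it can be confined to one smallest set of vertices. Our contributions are the following:
\begin{itemize}
\item We describe this set in terms of parent sets alone, and prove that an experiment orients the edge if and only if one of its targets lies in the set.
\item We deduce the submodularity theorem in full, together with monotonicity. The proof does not use the Meek rules, their completeness, or the chain graph and chordality properties of essential graphs.
\item We show that the same two lemmas yield the known extensions to interventions on several variables at once.
\end{itemize}

Section \ref{sec:relwork} compares the argument with earlier ones. Sections \ref{sec:prelim} and \ref{sec:desc} fix the notation and define the objective. Section \ref{sec:general} contains the main result, Section \ref{sec:large} treats larger interventions, and Section \ref{sec:conc} concludes. Proofs are collected in the Appendix; Appendices \ref{app:cut}--\ref{app:main} form the complete proof of the theorem.

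\section{Related Works}
\label{sec:relwork}

Write $R(\I,G)$ for the set of edges newly oriented by the targets $\I$ when the true DAG is $G$. \citet[Lemma 7]{ghassami2019} derive submodularity from the identity
\begin{equation}
\label{eq:union}
R(\I_1\cup\I_2,G)=R(\I_1,G)\cup R(\I_2,G).
\end{equation}
They use the completeness of the four orientation rules of \cite{meek1995}, and check that no rule applies after the results of two experiments are merged. The hard case is the second rule, for which they exclude a triangle with exactly one directed edge by examining ten configurations and running an induction.

\cite{sussex2021} extended submodularity to interventions on several variables, also by an analysis of the Meek rules. \citet[Lemma 4]{choo2023} pointed out minor, repairable errors in the original case analysis and gave a shorter proof of \eqref{eq:union} for interventions of any size. Theirs is the simplest earlier proof that we know, and it again goes through the rules. On this route, the triangle can also be excluded by quoting the theorem that interventional essential graphs are chain graphs \citep[Proposition 15]{hauser2012}, but the proof then rests on that theorem as well as on Meek's. The argument below needs neither.

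Several of our ingredients have precedents. Vertices in one chain component of an essential graph have the same parents outside the component, and different components can be oriented independently \citep{andersson1997,hauser2012,choo2023}. Lemmas \ref{lem:component} and \ref{lem:splice} are elementary analogues of these two facts. The three-vertex step in Lemma \ref{lem:component} is the usual reasoning behind the first two Meek rules. Our parent modules are a one-sided version of the modules in the decomposition theory of \cite{gallai1967}, and a parent module consisting of two adjacent vertices is a covered edge in the sense of \cite{chickering1995}. The connection with coverage functions was noted by \cite{sussex2021}. For DAGs without v-structures, \cite{choo2023} described the vertices whose intervention orients a given edge as an interval in the Hasse diagram. To our knowledge, the description of these vertices as a smallest parent module, and the resulting proof, are new.

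\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphical Notation and Terminology}

Let $G$ be a DAG on a finite vertex set $V$, and let $\Pa_G(v)$ denote the set of parents of $v$. The \emph{skeleton} of $G$ is the undirected graph obtained by forgetting directions. A \emph{v-structure} is a configuration $x\to v\leftarrow y$ in which $x$ and $y$ are distinct and non-adjacent. An edge lies \emph{inside} a set $C\subseteq V$ if both of its endpoints belong to $C$.

Two DAGs are \emph{Markov equivalent}, written $G\sim H$, if they have the same d-separations. We use this notion only through the following classical criterion.

\begin{lemma}
\label{lem:verma}
\citep{verma1990} For DAGs $G$ and $H$ on the same vertex set, $G\sim H$ holds exactly when their skeletons coincide and their v-structures coincide.
\end{lemma}

The equivalence class of $G$ is denoted by $\MEC(G)$. Its \emph{essential graph} has the skeleton of $G$, with an edge directed when all members of the class agree on its direction, and undirected otherwise.

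\subsection{Interventional Markov Equivalence}

An intervention $I$ with target $T\subseteq V$ turns $G$ into a DAG $G^{(I)}$. A \emph{soft} intervention adds, for each $x\in T$, a new vertex $W_x$ and the edge $W_x\to x$. A \emph{hard} intervention does the same, and also deletes every edge of $G$ whose head is in $T$. The intervention is \emph{singleton} if $|T|=1$. The next lemma is standard \citep{tian2001,hauser2012}; we prove it for completeness.

\begin{lemma}
\label{lem:cut}
Let $H\sim G$, and let $I$ be a hard intervention or a singleton soft intervention, with target $T$. Then $H^{(I)}\sim G^{(I)}$ if and only if $G$ and $H$ agree on every edge with exactly one endpoint in $T$.
\end{lemma}

\section{Problem Description}
\label{sec:desc}

We use the definitions of \cite{ghassami2019}. The true DAG $G^*$ is known up to Markov equivalence. Let $U$ be the set of undirected edges of its essential graph. Thus, for any $G\in\MEC(G^*)$, an edge belongs to $U$ exactly when some $H\sim G$ orients it opposite to $G$.

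An experiment with target set $\I\subseteq V$ consists of one singleton intervention, hard or soft, on each vertex of $\I$. For $G\in\MEC(G^*)$, the class $\IMEC(G)$ consists of the DAGs $H\sim G$ such that $H^{(I)}\sim G^{(I)}$ for every intervention $I$ of the experiment. By Lemma \ref{lem:cut},
\begin{equation}
\label{eq:imec}
\IMEC(G)=\{H\sim G:\ H\text{ and }G\text{ agree on every edge incident with }\I\}.
\end{equation}
Let $R(\I,G)$ be the set of edges in $U$ that are directed in the essential graph of this class, that is, on which all members of $\IMEC(G)$ agree. The \emph{average gain} is
\begin{equation}
\label{eq:gain}
\D(\I)=\frac{1}{|\MEC(G^*)|}\sum_{G\in\MEC(G^*)}|R(\I,G)|,
\end{equation}
and the design problem is to maximize $\D(\I)$ subject to $|\I|=k$.

\begin{definition}
The marginal gain of a set function $f$ at a set $A$ and an element $x\notin A$ is $f(A\cup\{x\})-f(A)$. The function is monotonically increasing if all marginal gains are non-negative. It is submodular if, for each $x$, the marginal gain does not increase when $A$ is replaced by a superset not containing $x$.
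\end{definition}

\section{Submodularity for General Structures}
\label{sec:general}

The proof is built on one definition.

\begin{definition}[Parent Module]
A set $C\subseteq V$ is a parent module of a DAG $G$ if every vertex outside $C$ is a parent either of all vertices of $C$ or of none.
\end{definition}

The set $V$ is a parent module. So is any intersection of parent modules: a vertex outside the intersection lies outside one of the modules, so it is a parent of all or none of that module, and hence of all or none of the intersection. Consequently, for every edge $e$ there is a \emph{smallest} parent module of $G$ containing both endpoints of $e$. We denote it by $M_G(e)$.

For $H\sim G$, the \emph{difference graph} of $G$ and $H$ is the undirected graph on $V$ formed by the edges which $G$ and $H$ orient differently. The first lemma says that changes within an equivalence class take place inside parent modules.

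\begin{lemma}
\label{lem:component}
If $H\sim G$, then the vertex set of every connected component of their difference graph is a parent module of $G$.
\end{lemma}

The second says that such a change can be restricted to any parent module.

\begin{lemma}
\label{lem:splice}
Let $H\sim G$, and let $C$ be a parent module of $G$. Orient the edges inside $C$ as in $H$, and all other edges as in $G$. The resulting graph $K$ is a DAG, and $K\sim G$.
\end{lemma}

So if $e$ can be reversed at all, it can be reversed by changing only edges inside $M_G(e)$, while every way of reversing it changes an edge at each vertex of $M_G(e)$. This determines which experiments orient $e$.

\begin{proposition}
\label{prop:hit}
For all $G\in\MEC(G^*)$, $e\in U$, and $\I\subseteq V$,
\[
e\in R(\I,G)\quad\Longleftrightarrow\quad \I\cap M_G(e)\neq\emptyset.
\]
\end{proposition}

Since $M_G(e)$ does not depend on $\I$, identity \eqref{eq:union} follows at once, and so does the main result.

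\begin{theorem}
\label{thm:main}
\citep[Proposition 3 and Theorem 2]{ghassami2019} For every DAG $G^*$, the average gain $\D$ is monotonically increasing and submodular.
\end{theorem}

For a monotonically increasing submodular function that vanishes on the empty set, $k$ steps of greedy selection attain at least $1-1/\mathrm{e}$ times the maximum over sets of size $k$ \citep{nemhauser1978}. As $\D(\emptyset)=0$, Theorem \ref{thm:main} gives this guarantee for the design problem.

\begin{remark}
A set $C$ containing a vertex $b$ is a parent module exactly when it contains the symmetric difference $\Pa_G(u)\,\triangle\,\Pa_G(b)$ for every $u\in C$. Hence, for an edge $e$ with endpoints $a$ and $b$, one finds $M_G(e)$ by starting from $\{a,b\}$ and adding this symmetric difference once for each vertex $u$ reached.
\end{remark}

\begin{example}
Let $G$ have the edges $1\to2$, $1\to3$, $2\to3$, $2\to4$, and $3\to4$. All five are undirected in its essential graph, and
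\[
M_G(12)=\{1,2\},\quad M_G(23)=\{2,3\},\quad M_G(13)=\{1,2,3\},\quad M_G(24)=M_G(34)=V.
\]
An intervention on vertex $2$ therefore orients every edge, one on vertex $1$ orients all edges except $23$, and one on vertex $4$ orients only $24$ and $34$.
\end{example}

\section{Interventions of Arbitrary Size}
\label{sec:large}

This section is not needed for Theorem \ref{thm:main}. Let $\F$ be a family of subsets of $V$, each the target of one hard intervention, and define $R(\F,G)$ from these interventions as in Section \ref{sec:desc}. Say that $T$ \emph{splits} $M$ if $T$ contains some, but not all, of the vertices of $M$.

\begin{proposition}
\label{prop:split}
For all $G\in\MEC(G^*)$ and $e\in U$, we have $e\in R(\F,G)$ if and only if some $T\in\F$ splits $M_G(e)$.
\end{proposition}

This gives \eqref{eq:union} for interventions of any size, as in \cite{choo2023}. It also gives the two submodularity properties in Lemmas 1 and 2 of \cite{sussex2021}.

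\begin{corollary}
\label{cor:large}
Given weights $w(G,e)\ge0$, let
\[
\D_w(\F)=\sum_{G\in\MEC(G^*)}\ \sum_{e\in R(\F,G)}w(G,e).
\]
Then $\D_w$ is a monotonically increasing and submodular function of the family $\F$. Moreover, for fixed $\F$, the function $T\mapsto\D_w(\F\cup\{T\})$ is submodular on the subsets of $V$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

An edge left undirected by observational data is oriented by singleton interventions exactly when one of them falls in the smallest parent module containing its endpoints. We proved this by comparing two equivalent DAGs and copying part of one into the other, and submodularity of the average gain followed. The proof treats each member of the equivalence class separately, so it applies to any prior on the class. It does not address the cost of averaging over the class or the optimization of the worst-case gain. Whether parent modules help with these tasks is a question for future work.

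\begin{appendices}

\section{Proof of Lemma \ref{lem:cut}}
\label{app:cut}

We compare skeletons and v-structures, as Lemma \ref{lem:verma} allows.

\medskip
\noindent{\bf Soft intervention.} Let $T=\{x\}$. The skeletons of $G^{(I)}$ and $H^{(I)}$ coincide. The v-structures of $G^{(I)}$ are those of $G$ together with $W_x\to x\leftarrow y$ for $y\in\Pa_G(x)$, and likewise for $H$. Hence $H^{(I)}\sim G^{(I)}$ if and only if $\Pa_H(x)=\Pa_G(x)$, which is the stated condition.

\medskip
\noindent{\bf Hard intervention.} Call an edge \emph{cut} if it has exactly one endpoint in $T$. A cut edge survives the intervention exactly when it points out of $T$, while the survival of any other edge does not depend on its direction. So $G^{(I)}$ and $H^{(I)}$ have the same skeleton if and only if $G$ and $H$ agree on all cut edges.

Suppose they do, and let $x\to v\leftarrow y$ be a v-structure of $G^{(I)}$. Having two parents, $v$ is not in $T$, and both edges come from $G$. It suffices to show that $H$ contains both edges, since they then survive in $H^{(I)}$, and the roles of $G$ and $H$ are symmetric. If $x$ and $y$ are non-adjacent in $G$, this follows from $H\sim G$. Otherwise the edge between them was deleted; say it is $y\to x$, with $x\in T$. Then $x\to v$ is cut, so it is in $H$. If $y\in T$, the same holds for $y\to v$. If $y\notin T$, then $y\to x$ is cut, so $H$ contains $y\to x\to v$, and acyclicity gives $y\to v$. \qed

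\section{Proof of Lemma \ref{lem:component}}

Let $C$ be the vertex set of a component, and let $z\notin C$. Then $G$ and $H$ agree on every edge between $z$ and $C$. Suppose $z\to u$ for some $u\in C$, and let $v$ be a neighbor of $u$ in the difference graph. One of the two DAGs contains $z\to u\leftarrow v$, and the other contains $z\to u\to v$. Since they have the same v-structures, $z$ is adjacent to $v$. Acyclicity gives $z\to v$ in the second DAG, and hence in both. As the component is connected, $z$ is a parent of every vertex of $C$. \qed

\section{Proof of Lemma \ref{lem:splice}}

\noindent{\bf Acyclicity.} Since $G$ and $H$ are acyclic, a directed cycle of $K$ must have vertices both in $C$ and outside $C$. It therefore has a segment $u\to z_1\to\dots\to z_m\to v$ with $m\ge1$, all $z_i\notin C$, and $u,v\in C$, possibly equal. These edges belong to $G$. As $C$ is a parent module, $z_m\to v$ implies $z_m\to u$ in $G$. This closes a directed cycle in $G$, a contradiction.

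\medskip
\noindent{\bf Equivalence.} The skeleton is unchanged. Let $x$ and $y$ be distinct non-adjacent neighbors of a vertex $v$. If both or neither of the edges $xv$ and $yv$ lie inside $C$, then $K$ orients the pair as $H$ does or as $G$ does, respectively. Since $H\sim G$, the pair is a v-structure of $K$ exactly when it is one of $G$. Otherwise, say $x,v\in C$ and $y\notin C$. In $G$, the vertex $y$ is not a parent of $x$, and hence not of $v$. So $v\to y$ in both $G$ and $K$, and the pair is a v-structure of neither. By Lemma \ref{lem:verma}, $K\sim G$. \qed

\section{Proof of Proposition \ref{prop:hit}}

Suppose $e\notin R(\I,G)$. Then some $H\in\IMEC(G)$ reverses $e$. Let $C$ be the vertex set of the component containing $e$ in the difference graph of $G$ and $H$. By \eqref{eq:imec}, the vertices of $\I$ are isolated in that graph, so $\I\cap C=\emptyset$. By Lemma \ref{lem:component}, $M_G(e)\subseteq C$. Hence $\I\cap M_G(e)=\emptyset$.

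Conversely, suppose $\I\cap M_G(e)=\emptyset$. Since $e\in U$, some $H\sim G$ reverses $e$. Lemma \ref{lem:splice} with $C=M_G(e)$ gives a DAG $K\sim G$ which reverses $e$ and agrees with $G$ on every edge incident with $\I$. By \eqref{eq:imec}, $K\in\IMEC(G)$, so $e\notin R(\I,G)$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

By \eqref{eq:gain} and Proposition \ref{prop:hit},
\[
\D(\I\cup\{x\})-\D(\I)=\frac{\big|\{(G,e)\in\MEC(G^*)\times U:\ x\in M_G(e),\ \I\cap M_G(e)=\emptyset\}\big|}{|\MEC(G^*)|}.
\]
The right-hand side is non-negative and does not increase when $\I$ is enlarged. \qed

\section{Proof of Proposition \ref{prop:split}}

By Lemma \ref{lem:cut}, $e\notin R(\F,G)$ if and only if some $H\sim G$ reverses $e$ without reversing any edge cut by a member of $\F$. Given such an $H$, no $T\in\F$ splits the component of the difference graph containing $e$, since $T$ would then cut one of its edges. This component contains $M_G(e)$ by Lemma \ref{lem:component}, so no $T\in\F$ splits $M_G(e)$.

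Conversely, if no $T\in\F$ splits $M_G(e)$, then no edge inside $M_G(e)$ is cut. Lemma \ref{lem:splice}, applied to $C=M_G(e)$ and any equivalent DAG that reverses $e$, gives a DAG of the required kind. \qed

\section{Proof of Corollary \ref{cor:large}}

By Proposition \ref{prop:split},
\[
\D_w(\F\cup\{T\})-\D_w(\F)=\sum_{G\in\MEC(G^*)}\ \sum_{e\in U\setminus R(\F,G)}w(G,e)\,\one[T\text{ splits }M_G(e)].
\]
The terms are non-negative, and enlarging $\F$ only removes terms. This proves the first claim. For the second, it suffices to show that each indicator is submodular in $T$. For non-empty $M$,
\[
\one[T\text{ splits }M]=\one[T\cap M\neq\emptyset]-\one[M\subseteq T].
\]
The marginal gain at $x\notin T$ is zero if $x\notin M$. If $x\in M$, it equals $\one[T\cap M=\emptyset]-\one[M\setminus\{x\}\subseteq T]$, which does not increase when $T$ is enlarged. \qed

\end{appendices}

\end{document}
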